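\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{consequence}[theorem]{Consequence}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tm}{{\tilde m}}

\title{A Short Proof of Identifiability under\\
Conditionally Parametric Causal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a conditionally parametric causal model (CPCM), the law of the effect given
the cause is taken from a prescribed list of parametric families. Bodik and
Chavez-Demoulin proved that, for exponential families, the causal direction is
identifiable outside an explicit finite-dimensional set of distributions. Their
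proof, like the classical proof of the underlying theorem of Arnold and Strauss,
rests on a lemma that solves a functional equation in two variables. We give a
proof of a few lines that needs no such lemma. The values of the effect's
sufficient statistic that are compatible with a backward model form an affine
subspace, and minimality makes this subspace the whole space. The origin then
yields the distribution of the cause, and the unit vectors yield the mechanism.
We assume neither smoothness nor a density for the cause. As a by-product, we
correct their characterization of the Gaussian case.
\end{abstract}

\section{Introduction}

Every joint distribution can be factorized in two orders. Observational data can
therefore distinguish a cause $X$ from its effect $Y$ only if the admissible
conditional distributions are restricted. \citet{BCD} study the restriction
\[
Y\mid X\sim F\big(\theta(X)\big),
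\]
where $F$ comes from a known list of parametric families, while the function
$\theta$ and the law of $X$ are arbitrary. Whether this determines the direction
depends on the distribution.

\begin{example}\label{ex:gauss}
Let $p(x,y)\propto\exp\{-\frac12[(x-1)^2y^2+(x-1)^2+y^2]\}$. Then
\[
Y\mid X\sim N\Big(0,\frac{1}{1+(X-1)^2}\Big),\qquad
X\mid Y\sim N\Big(1,\frac{1}{1+Y^2}\Big),
\]
so the Gaussian family fits in both directions.
\end{example}

\begin{example}\label{ex:poisson}
Let $X\sim N(0,1)$ and $Y\mid X\sim\mathrm{Poisson}(1+X^2)$. Given $Y=y$, the
density of $X$ is proportional to $(1+x^2)^y e^{-3x^2/2}$. This is Gaussian only
for $y=0$, so no Gaussian model fits in the direction $Y\to X$.
\end{example}

The main theorem of \citet[Section~3.2]{BCD} says that, for exponential families,
the behavior in Example~\ref{ex:gauss} is exceptional. It forces both $\theta$ and
the law of $X$ into explicit finite-dimensional forms. We prove this theorem in
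full (Theorem~\ref{thm:main}), using only Bayes' formula and the fact that a
nonempty preimage of a linear space under an affine map is an affine subspace.

\subsection{Setup and notation}\label{sec:setup}

For $m=1,\dots,k$, the exponential family $F_m$ consists of the distributions
\begin{equation}\label{eq:family}
F_m(dz;t)=h_{m,1}(z)\,h_{m,2}(t)\,e^{t\cdot T_m(z)}\,\nu_m(dz),
\qquad t\in\Theta_m\subseteq\R^{q_m}.
\end{equation}
Here $T_m$ is the sufficient statistic, $h_{m,1}$ and $h_{m,2}$ are positive, and
$\nu_m$ is a $\sigma$-finite measure, usually Lebesgue or counting measure on
$\supp(F_m)$. As in \citet{BCD}, the number $q_m\ge1$ of parameters is minimal.
Thus
\begin{equation}\label{eq:minimal}
\text{no proper affine subspace of $\R^{q_m}$ contains $T_m(z)$ for
$\nu_m$-almost every $z$.}
\end{equation}
Indeed, otherwise one coordinate of $T_m$ would be an affine function of the others
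and could be eliminated from \eqref{eq:family}. We call $F_m$ \emph{full} if
$\Theta_m$ contains every $t$ for which \eqref{eq:family} can be normalized.

We write $P_X$ for the law of $X$ and $e_i$ for the $i$th unit vector. Functions of
$x$ are identified when they agree $P_X$-almost surely. Appendix~\ref{app:family}
explains how the same proof gives the pointwise formulation.

\subsection{Related work}

The closest earlier result is the theorem of \citet{AS}, also presented in
\citet[Theorem~3]{ACS}. It states that a density with both conditionals in
prescribed exponential families has the log-bilinear form \eqref{eq:joint} below,
from which Theorem~\ref{thm:main} can be read off. The standard proof equates the
two factorizations of the density and invokes the general solution of
$\sum_i f_i(x)g_i(y)=0$, due to Stephanos, Levi-Civita and Suto
\citep[see][]{Aczel}. \citet{Besag} and \citet{HY} obtain corresponding results
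for Markov random fields by comparison with a reference configuration.

\citet[Appendix~C.3]{BCD} prove their own lemma on the functional equation, by
choosing sample points, taking differences and inverting a matrix. This device also
appears in nonlinear independent component analysis \citep{Khemakhem}.
\citet{Song} use two values of the effect to treat one-parameter models with
unspecified base measures.

Our argument borrows two ideas. The first is that an exponential-family likelihood
tilts the prior exponentially. This is the basis of conjugate analysis \citep{DY},
and \citet{MM} use it for causal identifiability with an ordinal variable. The
second is that exponential families are affine spaces of log-densities, on which
Bayes' formula acts by translation \citep{BEP}. Like the earlier proofs, ours
ultimately depends on the affine independence of the sufficient statistics. Our
contribution is to apply it once, to a single set that encodes both the mechanism
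and the law of the cause. None of the results cited above is used in our proofs.

\textbf{Outline.} Section~\ref{sec:model} recalls the model.
Section~\ref{sec:results} states the results and explains the argument.
Appendix~\ref{app:family} discusses conventions, and Appendix~\ref{app:proofs}
gives the proofs.

\section{Bivariate conditionally parametric causal models}\label{sec:model}

We express the model of \citet{BCD} through conditional distributions. Their
structural equation $Y=F^{-1}(\varepsilon;\theta(X))$, with uniform noise
independent of $X$, generates the same joint laws.

\begin{definition}
The pair $(X,Y)$ follows $CPCM(F_1,\dots,F_k)$ with graph $X\to Y$ if
$Y\mid X\sim F_\tm(\,\cdot\,;\theta(X))$ for some index $\tm$ and some measurable,
non-constant function $\theta$. The law of $X$ is unrestricted.
\end{definition}

Throughout, we abbreviate
\[
q=q_\tm,\qquad S=T_\tm,\qquad g(x)=h_{\tm,2}\big(\theta(x)\big).
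\]
The law of $Y$ is a mixture of positive $\nu_\tm$-densities, so ``almost every
$y$'' means the same under $P_Y$ and under $\nu_\tm$. By Bayes' formula, the law of
$X$ given $Y=y$ is
\begin{equation}\label{eq:bayes}
\pi_y(dx)\;\propto\; g(x)\,e^{S(y)\cdot\theta(x)}\,P_X(dx).
\end{equation}
We take \eqref{eq:bayes} as the definition of $\pi_y$ whenever the right side has
finite mass, which is the case for almost every $y$.

\section{Identifiability results}\label{sec:results}

\begin{definition}[Identifiability]
A \emph{backward model with family $F_m$} is a measurable function $\tilde\theta$
such that $\pi_y=F_m(\,\cdot\,;\tilde\theta(y))$ for almost every $y$. The causal
graph is \emph{identifiable} if none of $F_1,\dots,F_k$ admits a backward model.
\end{definition}

\subsection{Identifiability in the Gaussian $CPCM(F)$}

We begin with what the general theory says in its most familiar case.

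\begin{proposition}[Gaussian case]\label{prop:gauss}
Let $(X,Y)$ follow the Gaussian $CPCM(F)$, with
$Y\mid X\sim N(\mu(X),\sigma^2(X))$. The graph is not identifiable if and only if
$X$ has a Lebesgue density and there are polynomials $Q_0,Q_1,Q_2$ of degree at
most two such that, almost everywhere on $\R$,
\begin{equation}\label{eq:gauss}
\frac1{\sigma^2}=Q_2,\qquad \frac{\mu}{\sigma^2}=Q_1,\qquad
p_X\propto\sigma\exp\Big\{\frac{\mu^2}{2\sigma^2}+Q_0\Big\}.
\end{equation}
These distributions form a family of dimension exactly eight. For constant
$\sigma$, the condition says that $\mu$ is affine and $X$ is Gaussian.
\end{proposition}

The proof is in Appendix~\ref{app:gauss}. The family in \eqref{eq:gauss} is the
classical family with normal conditionals \citep{GM,ACS}. The separate Gaussian
theorem of \citet[Section~3.1]{BCD} lists only a six-parameter subfamily, in which
$1/\sigma^2(x)=ax^2+c$. That list is incomplete: Example~\ref{ex:gauss} meets their
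regularity assumptions, is not identifiable, and has $1/\sigma^2(x)=x^2-2x+2$.
Their general theorem is unaffected.

\subsection{Identifiability in general $CPCM(F_1,\dots,F_k)$ models}

\begin{theorem}[\citealp{BCD}]\label{thm:main}
Let $(X,Y)$ follow $CPCM(F_1,\dots,F_k)$ with graph $X\to Y$. If there is a
backward model with family $F_m$, then the following hold.
\begin{enumerate}
\item[(i)] $X$ has a positive density $p_X$ with respect to $\nu_m$. In particular,
$\supp(X)=\supp(F_m)$.
\item[(ii)] $\theta(x)=A\,T_m(x)+b$ for some $A\in\R^{q\times q_m}$ and
$b\in\R^q$.
\item[(iii)] For some $c\in\R^{q_m}$,
\[
p_X(x)\propto\frac{h_{m,1}(x)}{h_{\tm,2}(\theta(x))}\,e^{c\cdot T_m(x)}.
\]
\end{enumerate}
Hence the graph is identifiable if, for every $m$, one of these conditions fails.

Moreover, fix $\tm$ and the support of $X$, and let
$M=\{m:\supp(F_m)=\supp(X)\}$. The non-identifiable distributions lie in a union of
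exponential families indexed by $m\in M$, where the $m$th family has
$d_m=(q_m+1)(q+1)-1$ parameters. They are thus contained in a space of dimension at
most $\sum_{m\in M}d_m$.
\end{theorem}

\noindent\textbf{Idea of the proof.}
In \eqref{eq:bayes}, replace $S(y)$ by a free vector $s\in\R^q$, and ask for which
$s$ the result has the functional form of $F_m$. The unnormalized log-density is
affine in $s$, so these vectors form an affine subspace. A backward model puts
almost every $S(y)$ in this subspace, which must then be $\R^q$. The choice $s=0$
gives (iii), and the choices $s=e_i$ give (ii). These vectors need not be values of
$S$, and the corresponding measures need not be finite.

\medskip
The complete proof, in Appendix~\ref{app:main}, is hardly longer. For comparison,
the original proof forms an equation involving both marginals and both parameter
functions. It obtains (ii) from an auxiliary lemma, which selects $q+1$ points and
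solves the resulting linear system. It then obtains (iii) by substituting (ii) back
and collecting coefficients. Our proof omits both the lemma and the substitution.
It never computes with the marginal of $Y$, and it needs no choice of points that
avoid null sets.

The argument also shows how badly a backward model fails when it does not exist.
We record this together with the familiar converse.

\begin{consequence}\label{cons}
Let $(X,Y)$ follow $CPCM(F_1,\dots,F_k)$ with graph $X\to Y$, and fix $m$.
\begin{itemize}
\item If one of (i)--(iii) fails, then $S$ maps $\{y:\pi_y\in F_m\}$ into an affine
hyperplane. This set of values $y$ has at most one element if $F_\tm$ is Poisson,
exponential or Pareto, and at most two if $F_\tm$ is Gaussian, Gamma or Beta.
\item If (i)--(iii) hold and $F_m$ is full, then a backward model with family $F_m$
exists.
\end{itemize}
\end{consequence}

The proof is in Appendix~\ref{app:cons}. Example~\ref{ex:poisson} attains the
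Poisson bound.

\section{Conclusion and future research}

Identifiability of bivariate CPCMs reduces to the statement that one affine
subspace is the whole space. The proof uses the backward family only through the
linear span of $1$ and its sufficient statistics. The dimension of this span
matters only for the final parameter count. The argument may therefore be useful
for infinite-dimensional backward models, and for graphs with more than two
variables.

\appendix

\section{Exponential families and conventions}\label{app:family}

This appendix reconciles our conventions with those of \citet{BCD}. The proofs in
Appendix~\ref{app:proofs} do not depend on it.

\subsection{Null sets}

Changing $\theta$ on a $P_X$-null set leaves the joint law unchanged, so in general
(ii) and (iii) can hold only almost surely. They hold at every atom of $X$, and on
the whole support when the functions involved are continuous.

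\citet{BCD} take the two factorizations of the joint density to agree at every
point, and state (ii) and (iii) at every point of the support. Under that
convention, \eqref{eq:compare} below is a proportionality of densities at every
$x$, for every $y$ in the support. If we read $V$ as a space of functions rather
than of equivalence classes, the same proof gives (ii) and (iii) at every point. In
place of \eqref{eq:minimal}, it then needs only that the values of $S$ lie in no
affine hyperplane, which is their rank condition.

\subsection{Dimension}

The bound in Theorem~\ref{thm:main} also holds if one asks for a single ambient
exponential family instead of a union. Suppose that the measures $\nu_m$, $m\in M$,
coincide, as they do for Lebesgue or counting measure on a common support, and fix
$m_0\in M$. All densities \eqref{eq:joint} then belong to one exponential family.
Its statistics are the $q$ functions $S_i$, the $d_m-q$ functions $T_{m,j}$ and
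$S_iT_{m,j}$ for each $m\in M$, and the $|M|-1$ functions
$\log(h_{m,1}/h_{m_0,1})$ with $m\ne m_0$. Their number is
\[
\sum_{m\in M}d_m-(|M|-1)(q-1)\le\sum_{m\in M}d_m .
\]

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
By \eqref{eq:bayes}, a backward model with family $F_m$ gives, for almost every
$y$,
\begin{equation}\label{eq:compare}
g(x)\,e^{S(y)\cdot\theta(x)}\,P_X(dx)\;\propto\;
h_{m,1}(x)\,e^{\tilde\theta(y)\cdot T_m(x)}\,\nu_m(dx).
\end{equation}
The factors multiplying $P_X$ and $\nu_m$ are positive, which proves (i).

Put $u=\log(p_X\,g/h_{m,1})$ and
$V=\operatorname{span}\{1,T_{m,1},\dots,T_{m,q_m}\}$, and consider
\[
C=\{s\in\R^q:\ u+s\cdot\theta\in V\}.
\]
Taking logarithms in \eqref{eq:compare} shows that $S(y)\in C$ for almost every
$y$. The set $C$ is an affine subspace, being the preimage of $V$ under the affine
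map $s\mapsto u+s\cdot\theta$. Hence $C=\R^q$ by \eqref{eq:minimal}. Now $0\in C$
says that $u\in V$, which is (iii). Then $e_i\in C$ gives
$\theta_i=(u+\theta_i)-u\in V$ for each $i$, which is (ii).

For the dimension, multiply (iii) by the conditional density of $Y$ and use (ii).
The joint density with respect to $\nu_m\otimes\nu_\tm$ is
\begin{equation}\label{eq:joint}
p(x,y)\propto h_{m,1}(x)\,h_{\tm,1}(y)
\exp\big\{c\cdot T_m(x)+b\cdot S(y)+S(y)^\top A\,T_m(x)\big\}.
\end{equation}
This is an exponential family whose parameter $(A,b,c)$ has $qq_m+q+q_m=d_m$
coordinates. By (i), only indices $m\in M$ occur.
\end{proof}

\subsection{Proof of Consequence~\ref{cons}}\label{app:cons}

\begin{proof}
\textbf{First part.} We may assume that $\pi_y\in F_m$ for some $y$. Each such $y$
satisfies a relation of the form \eqref{eq:compare}. So (i) holds, and the affine
subspace $C$ above contains $S(y)$ for each such $y$. If $C$ were $\R^q$, then (ii)
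and (iii) would hold too. Hence $C$ lies in a hyperplane.

For the Poisson, exponential and Pareto families, a hyperplane is a point, and
$S(y)$ is the injective function $y$ or $\log y$, up to sign. For the Gaussian,
Gamma and Beta families, we may take $S(y)$ to be $(y,y^2)$, $(y,\log y)$ and
$(\log y,\log(1-y))$, respectively. Each is an injective parametrization of the
graph of a strictly convex or strictly concave function, which meets a line at most
twice.

\textbf{Second part.} Conditions (i)--(iii) give \eqref{eq:joint}. As a function of
$x$, this density is proportional to
$h_{m,1}(x)e^{\tilde\theta(y)\cdot T_m(x)}$, where
$\tilde\theta(y)=c+A^\top S(y)$. By Fubini's theorem it is integrable for almost
every $y$, and for those $y$ fullness gives $\tilde\theta(y)\in\Theta_m$.
Redefining $\tilde\theta$ on the remaining null set yields a backward model.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}

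\begin{proof}
The Gaussian family is full, with $T(z)=(z,z^2)$, $h_1=1$ and
\[
\theta=\Big(\frac{\mu}{\sigma^2},-\frac1{2\sigma^2}\Big),\qquad
h_2(\theta)=\frac{1}{\sqrt{2\pi}\,\sigma}\,e^{-\mu^2/(2\sigma^2)}.
\]
Conditions (i)--(iii) are therefore exactly \eqref{eq:gauss}. The equivalence
follows from Theorem~\ref{thm:main} and Consequence~\ref{cons}.

Theorem~\ref{thm:main} bounds the dimension by eight. To see that this is attained,
let $w=(1+x^2)(1+y^2)$. Take any $R=\sum_{i,j=0}^2a_{ij}x^iy^j$ whose nine
coefficients are within $1/18$ of those of $w$. Since $|x^iy^j|\le w$, we have
$R\ge w/2$. Thus $e^{-R}$ is proportional to a density, and both of its
conditionals are Gaussian. Their variances are non-constant because $a_{22}\neq0$.
The eight coefficients other than $a_{00}$ vary freely and are determined by the
distribution.

Finally, let $\sigma$ be constant. Under \eqref{eq:gauss}, $\mu$ is a polynomial of
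degree at most two. If its degree were two, $\log p_X$ would be a quartic with
positive leading coefficient, and $p_X$ would not be integrable. So $\mu$ is
affine, $\log p_X$ is quadratic, and $X$ is Gaussian. Conversely, an affine $\mu$
and a Gaussian $X$ satisfy \eqref{eq:gauss}.
\end{proof}

\end{document}
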